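# Information-Theoretic Query Lower Bounds for Optimizing Spherical Spin Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximizing the Hamiltonian of a spherical mixed $p$-spin glass in dimension $N$. Efficient algorithms reach an explicit energy $\mathsf{ALG}$, and algorithms that are Lipschitz in the disorder are known to do no better. That guarantee covers gradient methods only over very short horizons. We remove the stability assumption. Any algorithm that makes at most $cN^3$ exact, adaptive linear measurements of the disorder exceeds $\mathsf{ALG}$ by a fixed margin with probability at most $e^{-cN}$. Beating $\mathsf{ALG}$ therefore takes $\Omega(N^2)$ gradients or $\Omega(N)$ Hessians, and these orders are optimal for the 3-spin model. It also follows that Langevin dynamics cannot beat $\mathsf{ALG}$ in time $o(N)$. The main tool is a sequence of Gaussian perturbations of the output that exist only in the analysis.

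## 1 Introduction

Spherical spin glasses are random polynomials on a high-dimensional sphere, and they are a standard testing ground for non-convex optimization. Cugliandolo and Kurchan (1993) predicted that local dynamics on these landscapes stall at a threshold energy short of the global maximum. Much of the surrounding picture is now rigorous. The critical points of the pure models have been counted (Auffinger et al., 2013; Subag, 2017), and Hessian ascent and message passing reach an explicit energy $\mathsf{ALG}$ (Subag, 2021; El Alaoui et al., 2021; Huang and Sellke, 2024). It is widely believed that no efficient algorithm does better.

This paper asks *how long an optimization method must run before it can beat $\mathsf{ALG}$*. The question has mainly been approached through stability. Gamarnik et al. (2020) showed that low-degree polynomials and bounded-time Langevin dynamics cannot approach the maximum of the even pure models with $p\ge4$. Huang and Sellke (2022, 2023) proved the sharp statement that Lipschitz functions of the disorder cannot beat $\mathsf{ALG}$, and Sellke (2025) proved sharp low-degree hardness for pure models. However, the available bounds on the Lipschitz constant and the degree of $T$ gradient steps grow exponentially in $T$. These arguments therefore cover a bounded, or at best logarithmic, number of steps.

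A second line of work counts queries and assumes nothing about stability. It has produced lower bounds for eigenvector computation (Simchowitz et al., 2018), matrix recovery (Kacham and Woodruff, 2023) and linear systems (Dereziński et al., 2026). A common argument in the matrix–vector model is that the input remains unexplored outside the span of the query points. This has no force after $N$ gradient evaluations, when the query points may span the whole space.

Our main result is that beating $\mathsf{ALG}$ requires $\Omega(N^3)$ linear measurements, and hence $\Omega(N^2)$ gradients, whatever computation is done between them. In the 3-spin model, an algorithm must use a constant fraction of the measurements needed to read the entire input. To our knowledge, no polynomial lower bound at this threshold was known before, even for plain gradient ascent.

The approach comes from Neu, Dziugaite, Haghifam and Roy (2021). To study the generalization error of SGD, they add Gaussian noise to its output in increments that the algorithm never sees. They control the resulting information by the chain rule, and then change measure as in Russo and Zou (2016) and Xu and Raginsky (2017). We follow the same plan for a different purpose. Because the queries cannot react to the virtual noise, a very noisy copy of the output predicts everything that $o(N^3)$ queries can detect about it at third order. This forces every algorithm to behave like a second-order method with boundedly many steps.

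Two other ideas are borrowed. Weak side information is a known way to decorrelate a posterior (Montanari, 2008; Eldan, 2020; El Alaoui and Montanari, 2022), and our Lemma 3 extends this effect to tensor powers. Splitting a solution into orthogonal increments is central to Subag (2021) and Huang and Sellke (2022).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. Relative entropy is $\mathcal D(\cdot\|\cdot)$ and mutual information is $I(\cdot\,;\cdot)$. A GOE matrix is a centered symmetric Gaussian matrix $W$ with $\mathbb E[(v^\top Wv)(v'^\top Wv')]=2(v\cdot v')^2$. Unless stated otherwise, $C$ denotes constants that depend only on the mixture $\xi$ defined below.

## 2 Background

Fix a polynomial $\xi(q)=\sum_{p=1}^D\gamma_p^2q^p$. Let $G$ be a standard Gaussian vector in $\mathcal V=\bigoplus_{p=1}^D(\mathbb R^N)^{\otimes p}$, and define
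$$
\phi(x)=\bigoplus_{p=1}^D\gamma_px^{\otimes p},\qquad H(x)=\langle G,\phi(x)\rangle .
$$
Then $\mathbb E[H(x)H(x')]=\xi(x\cdot x')$, and the maximum of $H$ on the unit sphere has order $\sqrt N$. When $\xi'(0)=0$, the algorithmic threshold is
$$
\mathsf{ALG}=\int_0^1\sqrt{\xi''(q)}\,dq .
$$
When $\xi'(0)>0$, it equals $\sqrt{\xi'(1)}$ if $\xi'(1)\ge\xi''(1)$. Otherwise it equals $\hat q\sqrt{\xi''(\hat q)}+\int_{\hat q}^1\sqrt{\xi''(q)}\,dq$, where $\hat q\in(0,1)$ solves $\xi'(\hat q)=\hat q\,\xi''(\hat q)$.

An *$M$-query algorithm* chooses $a_1,\dots,a_M\in\mathcal V$ one at a time and observes each $\langle G,a_t\rangle$ exactly. It then outputs a point $X$ with $\|X\|\le1$. Each query, and the output, may be any measurable function of the earlier answers and an independent random seed.

We use two standard facts. First, let $P$ be the orthogonal projection onto the span of the queries made by a deterministic adaptive procedure up to a bounded stopping time. Then $PG$ is a function of the answers. Given the answers, $(I-P)G$ has the law of $(I-P)G'$ for an independent copy $G'$ of $G$. Moreover, for every fixed $f\in\mathcal V$,
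$$
\mathbb E\exp\big(\langle PG,f\rangle-\tfrac12\|Pf\|^2\big)=1. \tag{1}
$$
These statements follow by orthonormalizing the queries, which makes each new answer standard Gaussian given the past.

Second, the data-processing inequality gives, for any laws $\mathbb P,\mathbb Q$ and any event $E$,
$$
\mathbb P(E)\le\frac{\mathcal D(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(E))}. \tag{2}
$$

## 3 Query lower bounds for spin glasses

Our main result is the following.

**Theorem 1.** *For every mixture $\xi$ and every $\eta>0$ there is $c>0$ such that, for all $N\ge1/c$, the output of any algorithm with at most $cN^3$ queries satisfies*
$$
\Pr\big[H(X)\ge(\mathsf{ALG}+\eta)\sqrt N\big]\le e^{-cN}.
$$

Section 4 gives the proof. The algorithm may be discontinuous, may use unlimited computation, and may exploit every digit of the answers.

The energy level in the theorem is optimal. The algorithms cited in the introduction reach $\mathsf{ALG}-\eta$ with $O_\eta(1)$ gradients or Hessians, that is, with $O_\eta(N^2)$ queries. So for every budget $N^2\ll M\ll N^3$, the best achievable limiting energy is exactly $\mathsf{ALG}$.

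### 3.1 Lower bounds for derivative-based methods

Each partial derivative of $H$ at a given point is a linear function of $G$, which gives the following.

**Corollary 2.** *The conclusion of Theorem 1 holds for any method that adaptively evaluates $n_0$ values, $n_1$ gradients and $n_2$ Hessians of $H$, provided that $n_0+Nn_1+N^2n_2\le cN^3$.*

This covers three familiar settings.

- **Zeroth-order methods:** Metropolis chains, simulated annealing and parallel tempering, for $cN^3$ energy evaluations.
- **First-order methods:** gradient ascent with any step sizes, momentum or noise, and all forms of message passing, for $cN^2$ gradient evaluations.
- **Second-order methods:** Newton and trust-region methods, for order $N$ iterations.

All three orders are optimal for $\xi(q)=q^3$. There $H$ is determined by $O(N^3)$ values, by $N(N+1)/2$ gradients, or by $N$ Hessians. Exhaustive search then attains the ground-state energy, which is approximately $1.657$ (Auffinger et al., 2013; Subag, 2017), whereas $\mathsf{ALG}=2\sqrt{2/3}\approx1.633$.

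### 3.2 Comparison with stability-based bounds

The bounds of Huang and Sellke allow an algorithm to read all of $G$, provided that its output depends stably on $G$. Theorem 1 limits what is read and allows any dependence, so neither result contains the other. For gradient methods, to which both apply, the horizon grows from at most logarithmic to quadratic in $N$. Stability arguments have the advantage of also applying on the hypercube, while our proof uses Euclidean geometry.

## 4 Analysis

Suppose that Theorem 1 fails for some $\eta$. After fixing the seeds, we obtain deterministic algorithms, along a sequence $N\to\infty$, with $M=o(N^3)$ queries, for which
$$
\mathcal S=\{H(X)\ge(\mathsf{ALG}+\eta)\sqrt N\}
$$
has probability $e^{-o(N)}$. We will derive a contradiction.

The idea is to introduce an observer who watches the algorithm and occasionally receives a very noisy copy of its eventual output. The algorithm runs unchanged. We bound $H$ along the sequence of the observer's estimates of $X$. The following lemma describes what one perturbation achieves.

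**Lemma 3.** *Fix $\varepsilon>0$. For each $N$, let $X$ be a random point of the unit ball of $\mathbb R^N$ and let $F$ be any random variable. Let $s$ be uniform on $[0,\varepsilon]$ and $z\sim\mathcal N(0,I)$, independent of each other and of $(X,F)$. Put*
$$
Y=\sqrt{sN}\,X+z,\qquad F'=(F,s,Y),\qquad u=X-\mathbb E[X\mid F'].
$$
*Fix $j\ge1$ and a deterministic sequence $\alpha_N\to0$. If $A$ is an $F'$-measurable operator on $(\mathbb R^N)^{\otimes j}$ with $0\preceq A\preceq I$ and $\operatorname{tr}A\le\alpha_NN^j$, then*
$$
\mathbb E\langle u^{\otimes j},Au^{\otimes j}\rangle\to0 .
$$

The proof is in Appendix A. For $j=3$, the lemma says that $u^{\otimes3}$ is nearly orthogonal to any $o(N^3)$ queries known to the observer. Taking $A$ to be the projection onto $\mathbb E[u^{\otimes j}\mid F']$ also gives
$$
\mathbb E\big\|\mathbb E[u^{\otimes j}\mid F']\big\|\to0. \tag{3}
$$

### 4.1 The perturbed process

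Define the Taylor remainder
$$
\psi(m,w)=\phi(m+w)-\phi(m)-\nabla\phi(m)[w]-\tfrac12\nabla^2\phi(m)[w,w].
$$
For $\|m\|\le1$, it has the form $\sum_{j=3}^DL_j(m)w^{\otimes j}$, where the $L_j(m)$ are linear maps of operator norm at most $C$.

For a projection $P$ on $\mathcal V$, define a symmetric $N\times N$ matrix $B(P)$ by
$$
v^\top B(P)v=\sum_f\sum_{p=3}^D\sum_{i=1}^p\|f^{(p)}\times_iv\|^2 .
$$
Here $f$ runs over an orthonormal basis of the range of $P$, $f^{(p)}$ is its component of degree $p$, and $\times_iv$ contracts slot $i$ with $v$. Note that $\operatorname{tr}B(P)\le D\operatorname{rank}P$. Set
$$
\rho=\sqrt{(M+N^2)/N^3},\qquad\text{so that}\qquad N^{-1/2}\le\rho\to0 .
$$
Let $\Pi(P)$ project onto the eigenvectors of $B(P)$ with eigenvalue at least $\rho N^2$. These are the heavily queried directions.

Fix $\delta\in(0,1/2)$, an integer $K$ and $\varepsilon>0$, all to be chosen independently of $N$. Under the law $\mathbb P$, draw $G$ *conditioned on $\mathcal S$*. Start with $m_{-1}=m_0=0$, $u_0=X$ and $\tau_0=0$. Stage $k=1,\dots,K$ has three steps.

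1. The observer is shown $\nabla H(m_{k-1})$ and $\nabla^2H(m_{k-1})$. Let $P_{k,t}$ project onto the span of $a_1,\dots,a_t$ and of the queries that give the gradients and Hessians at $m_0,\dots,m_{k-1}$. Set $P_{k,M+1}=P_{k,M}$.

2. Define
$$
e_{k,t}=\|\Pi(P_{k,t})u_{k-1}\|+\|P_{k,t}\,\psi(m_{k-1},u_{k-1})\|.
$$
Let $\tau_k$ be the first $t\ge\tau_{k-1}$ such that $t=M$ or $e_{k,t+1}>\delta$. The observer is shown $\tau_k$ and the algorithm's first $\tau_k$ answers.

3. The observer is shown $s_k$ and $Y_k=\sqrt{s_kN}\,X+z_k$, with fresh $s_k,z_k$ as in Lemma 3.

Let $F_k$ consist of everything shown in the first $k$ stages, and set
$$
m_k=\mathbb E_{\mathbb P}[X\mid F_k],\qquad u_k=X-m_k,\qquad w_k=m_k-m_{k-1}.
$$
Write $P_k=P_{k,\tau_k}$ and $\Pi_k=\Pi(P_k)$. The observed part of the Hamiltonian is $H_k=\langle P_kG,\phi\rangle$, with $H_0=0$, and the rest is $\widetilde H_k=H-H_k$.

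The function $H_k$ is $F_k$-measurable. So are the three projections $P_k$, $P_{k,\tau_k+1}$ and $P_{k+1,\tau_k}$, because a query is known before its answer. For random quantities, $o(1)$ will mean convergence to zero in $\mathbb P$-probability with $\delta,K,\varepsilon$ fixed.

**Lemma 4.** *There is $K=K(\xi,\delta)$ such that the following hold for every $\varepsilon>0$.*

*(a) If $1\le k<K$ and $\Pi$ is an $F_k$-measurable projection on $\mathbb R^N$ whose rank is bounded by a deterministic $o(N)$, then $\|\Pi w_{k+1}\|=o(1)$.*

*(b) For $1\le k\le K$, both $\|\Pi_kw_k\|$ and $\|P_k\psi(m_{k-1},w_k)\|$ are at most $\delta+o(1)$.*

*(c) $\mathbb P(m_K=X)\to1$.*

*Proof.* Since $w_{k+1}=\mathbb E[u_k\mid F_{k+1}]$, part (a) follows from Jensen's inequality and Lemma 3 with $j=1$. In particular $m_i\cdot w_{k+1}=o(1)$ for $i\le k$, so
$$
\|m_k\|^2=\sum_{i\le k}\|w_i\|^2+o(1). \tag{4}
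$$

Let $P$ be any of the three $F_k$-measurable projections above, with $k\ge1$. Its rank is at most $M+2(K+1)N^2=O(\rho^2N^3)$, so $\Pi(P)$ has rank $O(\rho N)$. Let $m$ be an $F_k$-measurable point of the unit ball. Applying Lemma 3 to $\Pi(P)$ and to each $C^{-2}L_j(m)^\top PL_j(m)$ gives
$$
\mathbb E\|\Pi(P)u_k\|+\mathbb E\|P\psi(m,u_k)\|\to0. \tag{5}
$$

For (b), the definition of $\tau_k$ gives $e_{k,\tau_k}\le\delta+e_{k,\tau_{k-1}}$. For $k\ge2$, the last term has vanishing expectation by (5) at stage $k-1$. For $k=1$ it is zero, since the range of $P_{1,0}$ has only components of degree at most two.

Now $w_k=u_{k-1}-u_k$, so (5) gives $\|\Pi_kw_k\|\le\delta+o(1)$. Next, expand $\psi(m_{k-1},w_k+u_k)$ in tensor powers of $u_k$. The coefficients are bounded $F_k$-measurable linear maps, so (3) gives
$$
\big\|\mathbb E[\psi(m_{k-1},u_{k-1})\mid F_k]-\psi(m_{k-1},w_k)\big\|=o(1).
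$$
Hence $\|P_k\psi(m_{k-1},w_k)\|\le\mathbb E[e_{k,\tau_k}\mid F_k]+o(1)\le\delta+o(1)$.

For (c), use $u_{k-1}=w_k+u_k$, the Lipschitz continuity of $\psi$ on bounded sets, and (5) with $P=P_{k,\tau_k+1}$. On the event $\{\tau_k<M\}$, these give
$$
\delta<e_{k,\tau_k+1}\le C_0\|w_k\|+o(1),
$$
where $C_0$ depends only on $\xi$. Take $K=\lceil2C_0^2/\delta^2\rceil$. On $\{\tau_K<M\}$ the inequality holds at every stage, so $\sum_k\|w_k\|^2\ge2-o(1)$. By (4) and $\|m_K\|\le1$, this event has vanishing probability. When $\tau_K=M$, the observer knows all the answers, so $m_K=X$. ∎

From now on, $K$ is the value given by Lemma 4.

### 4.2 The ghost process

The variables $\tau_k$ and $Y_k$ depend on the future of the algorithm, and $G$ is conditioned on $\mathcal S$. Thus the unobserved part of $G$ need not be Gaussian under $\mathbb P$. We restore Gaussianity by a change of measure.

Fix measurable functions $\mu_k$, with values in the unit ball, such that $m_k=\mu_k(F_k)$. The construction is then a deterministic function of $G$ and the variables $(n_k,s_k,Y_k)_{k\le K}$, where $n_k=\tau_k-\tau_{k-1}$.

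Under the *ghost law* $\mathbb Q$, all these variables are independent. The vectors $G$ and $Y_k$ are standard Gaussian, $s_k$ is uniform on $[0,\varepsilon]$, and $n_k$ is uniform on $\{0,\dots,M\}$. We set $\tau_k=\min\{\tau_{k-1}+n_k,M\}$ and keep the same functions $\mu_k$. The chain rule gives
$$
\begin{aligned}
\mathcal D(\mathbb P\|\mathbb Q)&=\log\frac1{\Pr[\mathcal S]}+K\log(M+1)+\sum_{k=1}^K\frac N2\,\mathbb E_{\mathbb P}\big[s_k\|X\|^2\big]\\
&\le\frac{K\varepsilon N}2+o(N).
\end{aligned}\tag{6}
$$
Under $\mathbb Q$, the observer is an ordinary adaptive query procedure with an independent seed.

To state what holds for this procedure, let $\bar\lambda$ be the expected vector of ordered eigenvalues of an $N\times N$ GOE matrix. Let $\Lambda(m)$ be obtained from $\nabla^2H(m)$ by keeping a measurably chosen eigenbasis and replacing the ordered eigenvalues with $\sqrt{\xi''(\|m\|^2)}\,\bar\lambda$. For $\|m\|\le1$ we have $\|\Lambda(m)\|_{\rm op}\le C\sqrt N$.

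For fixed points $a,b$ and a unit vector $v$ orthogonal to both, define
$$
\begin{aligned}
g(a,b)&=\operatorname{Var}\big(v\cdot[\nabla H(b)-\nabla H(a)-\nabla^2H(a)(b-a)]\big),\\
h(a,b)&=\xi''(\|a\|^2)+\tfrac12\operatorname{Var}\big(v^\top[\nabla^2H(b)-\nabla^2H(a)]v\big),
\end{aligned}
$$
with variances taken for standard Gaussian $G$. For $x,x'\in\operatorname{span}(a,b)$ and $v,v'$ orthogonal to this span, differentiating the covariance of $H$ gives
$$
\begin{aligned}
\mathbb E[(v\cdot\nabla H(x))(v'\cdot\nabla H(x'))]&=\xi'(x\cdot x')\,v\cdot v',\\
\mathbb E[(v^\top\nabla^2H(x)v)(v'^\top\nabla^2H(x')v')]&=2\xi''(x\cdot x')(v\cdot v')^2 .
\end{aligned}\tag{7}
$$
So $g$ and $h$ are polynomials in $\|a\|^2$, $a\cdot b$ and $\|b\|^2$. When $a\cdot(b-a)=0$, they reduce to
$$
\begin{aligned}
g(a,b)&=\xi'(\|b\|^2)-\xi'(\|a\|^2)-\xi''(\|a\|^2)\|b-a\|^2,\\
h(a,b)&=\xi''(\|b\|^2).
\end{aligned}\tag{8}
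$$
For $k\ge2$, put $g_k=g(m_{k-2},m_{k-1})$, $h_k=h(m_{k-2},m_{k-1})$ and $\Lambda_k=\Lambda(m_{k-2})$. Put $g_1=\xi'(0)$, $h_1=\xi''(0)$ and $\Lambda_1=0$.

**Lemma 5.** *There is $c_\delta>0$, depending only on $\xi$ and $\delta$, such that for large $N$ the following hold for all $1\le k\le K$ on an event $\mathcal E$ with $\mathbb Q(\mathcal E)\ge1-e^{-c_\delta N}$.*

*(i) The first three derivatives of $H$ and $H_k$ have operator norm at most $C\sqrt N$ on the ball of radius 3.*

*(ii) $\langle G,\psi(m_{k-1},w_k)\rangle\le\sqrt N\big(\delta^{-1}\|P_k\psi(m_{k-1},w_k)\|^2+C\delta\log(1/\delta)\big)$.*

*(iii) For all $\|a\|,\|b\|\le3$,*
$$
\|\nabla^2H_k(a)-\nabla^2H_k(b)\|_F^2\le C(a-b)^\top B(P_k)(a-b)+CN^{3/2}.
$$

*(iv) For all $\|m\|\le1$, $\|\nabla^2H(m)-\Lambda(m)\|_F\le CN^{3/4}$.*

*(v) For all $v$ orthogonal to $m_{k-2}$ and $m_{k-1}$ with $\|v\|\le2$,*
$$
v\cdot\nabla\widetilde H_{k-1}(m_{k-1})+\tfrac12v^\top\big(\Lambda_k+\nabla^2\widetilde H_{k-1}(m_{k-1})\big)v
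\le\sqrt N\Big(\|v\|\sqrt{g_k+h_k\|v\|^2}+\frac\delta K\Big).
$$

The proof, in Appendix B, uses nets and Gaussian comparison. It matters that $c_\delta$ does not depend on $\varepsilon$, because this lets us choose the strength of the perturbations last.

### 4.3 The proof of Theorem 1

Take $\varepsilon=c_\delta/K$. By (2) and (6), $\mathbb P(\mathcal E)\ge1/2-o(1)$. All estimates below are made on $\mathcal E$, under $\mathbb P$. For each stage,
$$
H(m_k)-H(m_{k-1})=w_k\cdot\nabla H(m_{k-1})+\tfrac12w_k^\top\nabla^2H(m_{k-1})w_k+\langle G,\psi(m_{k-1},w_k)\rangle. \tag{9}
$$

**The remainder.** By (i), the last term is at most $C\sqrt N\|w_k\|^3$. By (ii) and Lemma 4(b), it is also at most $\sqrt N(C\delta^{3/4}+o(1))$. Since $\min\{r^3,\delta^{3/4}\}\le r^2\delta^{1/4}$,
$$
\langle G,\psi(m_{k-1},w_k)\rangle\le\sqrt N\big(C\delta^{1/4}\|w_k\|^2+o(1)\big). \tag{10}
$$

**The observed part.** We claim that
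$$
w_k\cdot\nabla H_{k-1}(m_{k-1})+\tfrac12w_k^\top\big(\nabla^2H_{k-1}(m_{k-1})-\Lambda_k\big)w_k\le\sqrt N\big(C\delta\|w_k\|^2+o(1)\big). \tag{11}
$$
For $k=1$ the left side is zero, so let $k\ge2$. The gradient in (11) is $F_{k-1}$-measurable and has norm at most $C\sqrt N$. By Lemma 4(a), it contributes $o(\sqrt N)$.

For the Hessian, let $b=m_{k-2}+\Pi_{k-1}w_{k-1}$. The Hessian at $m_{k-2}$ has been shown to the observer, so $\nabla^2H_{k-1}(m_{k-2})=\nabla^2H(m_{k-2})$. Therefore
$$
\nabla^2H_{k-1}(m_{k-1})-\Lambda_k=\big[\nabla^2H_{k-1}(b)-\nabla^2H_{k-1}(m_{k-2})\big]+J,
$$
where
$$
J=\big[\nabla^2H_{k-1}(m_{k-1})-\nabla^2H_{k-1}(b)\big]+\big[\nabla^2H(m_{k-2})-\Lambda_k\big].
$$
By (i) and Lemma 4(b), the bracket in the first of these two displays has operator norm at most $C\sqrt N(\delta+o(1))$.

The vector $m_{k-1}-b=(I-\Pi_{k-1})w_{k-1}$ lies in the subspace on which $B(P_{k-1})$ has eigenvalues below $\rho N^2$. So (iii) and (iv) give $\|J\|_F^2\le C\rho N^2$, while (i) gives $\|J\|_{\rm op}\le C\sqrt N$.

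The matrix $J$ is $F_{k-1}$-measurable. By Lemma 4(a), $w_k$ has projection $o(1)$ on the $\lceil\sqrt\rho N\rceil$ eigenvectors of $J$ whose eigenvalues are largest in absolute value. All other eigenvalues are at most $C\rho^{1/4}\sqrt N$ in absolute value. Hence $w_k^\top Jw_k=o(\sqrt N)$, which proves (11).

**The unobserved part.** By Lemma 4(a), projecting $w_k$ off $m_{k-2}$ and $m_{k-1}$ moves it by $o(1)$. Both sides of (v) are $C\sqrt N$-Lipschitz in $v$, so (v) holds at $v=w_k$ up to an error $o(\sqrt N)$.

Put $\Delta_k=\|w_k\|^2$ and $q_k=\Delta_1+\dots+\Delta_k$, with $q_0=0$. By (4), $q_K\le1+o(1)$. By (4), (8) and the near-orthogonality of the increments, we have $g_k=\bar g_k+o(1)$ and $h_k=\bar h_k+o(1)$, where
$$
\bar h_k=\xi''(q_{k-1}),\qquad\bar g_1=\xi'(0),\qquad\bar g_{k+1}=\int_{q_{k-1}}^{q_k}\big(\xi''(r)-\bar h_k\big)\,dr\ge0 .
$$
Insert (10), (11) and (v) into (9), sum over $k$, and use Lemma 4(c). This gives
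$$
\frac{H(X)}{\sqrt N}\le\sum_{k=1}^K\sqrt{\Delta_k(\bar g_k+\bar h_k\Delta_k)}+C\delta^{1/4}+o(1). \tag{12}
$$

**Summing the steps.** It remains to show that long steps are no better than short ones. Fix $\kappa>0$ and define, for $a\ge0$,
$$
f(a)=\min_{\Gamma\ge\kappa}\Big(\frac\Gamma2+\frac a{2\Gamma}\Big).
$$
This function is positive and concave, with $f'(a)=1/(2\max\{\kappa,\sqrt a\})$. The arithmetic–geometric mean inequality gives
$$
\sqrt{\Delta_k(\bar g_k+\bar h_k\Delta_k)}\le\Delta_kf(\bar h_k)+\bar g_kf'(\bar h_k).
$$
For $r\in[q_{k-1},q_k]$ we have $\bar h_k\le\xi''(r)\le\bar h_{k+1}$. By concavity,
$$
\begin{aligned}
\Delta_kf(\bar h_k)+\bar g_{k+1}f'(\bar h_{k+1})
&=\int_{q_{k-1}}^{q_k}\Big[f(\bar h_k)+(\xi''(r)-\bar h_k)f'(\bar h_{k+1})\Big]dr\\
&\le\int_{q_{k-1}}^{q_k}f(\xi''(r))\,dr.
\end{aligned}
$$
Add the nonnegative term $\bar g_{K+1}f'(\bar h_{K+1})$ and regroup. The sum in (12) is then at most
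$$
\frac{\xi'(0)}{2\kappa}+\int_0^1f(\xi''(r))\,dr+o(1).
$$

If $\xi'(0)=0$, the first two terms tend to $\mathsf{ALG}$ as $\kappa\downarrow0$. If $\xi'(0)>0$, they equal $\mathsf{ALG}$ for $\kappa=\sqrt{\xi'(1)}$ when $\xi'(1)\ge\xi''(1)$, and for $\kappa=\sqrt{\xi''(\hat q)}$ otherwise.

Choose $\kappa$ so that these terms total at most $\mathsf{ALG}+\eta/3$, and choose $\delta$ so that $C\delta^{1/4}\le\eta/3$. For large $N$, (12) shows that $H(X)<(\mathsf{ALG}+\eta)\sqrt N$ with positive $\mathbb P$-probability. This contradicts $\mathbb P(\mathcal S)=1$. ∎

## 5 Extensions

The exponential probability bound in Theorem 1 extends the result to some procedures that are not themselves query algorithms.

### 5.1 Side information and restarts

**Proposition 6.** *Let $c$ and $N$ be as in Theorem 1. Suppose that an algorithm receives a random variable $Z$ and then makes at most $cN^3$ queries. Then*
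$$
\Pr\big[H(X)\ge(\mathsf{ALG}+\eta)\sqrt N\big]\le\frac{I(Z;G)+\log2}{cN}.
$$

*Proof.* Under the product of the laws of $Z$ and $G$, the variable $Z$ is an independent seed, so Theorem 1 applies. Now use (2). ∎

Thus a warm start carrying $o(N)$ nats does not help, however it was computed. A union bound also shows that the best of $e^{cN/2}$ separate runs, each with $cN^3$ queries, succeeds with probability at most $e^{-cN/2}$.

### 5.2 Langevin dynamics

Let $\pi_x=I-xx^\top$, and let $b_t$ be a standard Brownian motion in $\mathbb R^N$. Langevin dynamics on the unit sphere, in its usual time scale, is
$$
dX_t=\Big(\frac\beta{\sqrt N}\,\pi_{X_t}\nabla H(X_t)-\frac{N-1}NX_t\Big)dt+\sqrt{\frac2N}\,\pi_{X_t}\,db_t .
$$

**Proposition 7.** *Fix $\beta,\eta>0$, let $T=o(N)$, and let $X_0$ be independent of $G$. Then*
$$
\Pr\Big[\sup_{t\le T}H(X_t)\ge(\mathsf{ALG}+\eta)\sqrt N\Big]\to0 .
$$

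Huang and Sellke (2022, 2023) obtained such a bound for $T$ independent of $N$. Our proof, in Appendix C, compares the diffusion with a version that evaluates $o(N^2)$ gradients.

## 6 Discussion

Theorem 1 limits access to the input. It does not rule out a polynomial-time algorithm that reads all of $G$. The proof is also qualitative and gives no explicit dependence of $c$ on $\eta$.

The exponent three is optimal for the 3-spin model, but it may not be optimal for every mixture. Lemma 3 holds for all tensor powers, which suggests a hierarchy in which $o(N^{j+1})$ queries are no stronger than a bounded number of derivatives of order $j$. We have not proved this, and we do not know at which level a given mixture first allows an improvement on $\mathsf{ALG}$.

In the work of Neu et al. (2021), virtual noise makes an information quantity finite. Here it also gives the output of an arbitrary algorithm a geometric structure, at an information cost small enough to be absorbed by Gaussian concentration. Since Lemma 3 does not involve $H$, it may be useful for other random optimization problems with polynomial objectives.

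## Appendix A. The proof of Lemma 3

For $r\ge0$, let $\Sigma_r$ be the conditional covariance of $X$ given $F$ and $\sqrt{rN}X+z$. Let $v(r)=\mathbb E\operatorname{tr}\Sigma_r\in[0,1]$. The standard formula for the derivative of the minimum mean-square error in a Gaussian channel (Payaró and Palomar, 2009; see also El Alaoui and Montanari, 2022) is
$$
v'(r)=-N\,\mathbb E\|\Sigma_r\|_F^2 .
$$
Averaging over $s\in[0,\varepsilon]$ gives, for every fixed $\theta>0$,
$$
\mathbb E\|\Sigma_{s+\theta}\|_F^2\le\frac1{\varepsilon N},\qquad\mathbb E[v(s)-v(s+\theta)]\le\frac\theta\varepsilon. \tag{13}
$$

We use induction on $j$, starting from $j=0$, where $A$ is a scalar at most $\alpha_N$. For $j\ge1$, fix $\theta>0$, take fresh standard Gaussian vectors $\zeta_1,\dots,\zeta_j$, and set
$$
u^{(i)}=u+\sqrt{\frac j{\theta N}}\,\zeta_i,\qquad F''=(F',u^{(1)},\dots,u^{(j)}),\qquad V=u^{(1)}\otimes\dots\otimes u^{(j)}.
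$$
Signal-to-noise ratios of independent Gaussian observations add. So the posterior of $X$ given $F''$ is that of the channel at level $s+\theta$.

Expand $V-u^{\otimes j}$ according to the nonempty set $S\subseteq\{1,\dots,j\}$ of slots that contain noise. The $\zeta_i$ are independent of $(A,u)$, so cross terms have mean zero and
$$
\mathbb E\|A^{1/2}(V-u^{\otimes j})\|^2=\sum_{S\ne\emptyset}(j/\theta)^{|S|}\,\mathbb E\big\langle u^{\otimes(j-|S|)},A_Su^{\otimes(j-|S|)}\big\rangle .
$$
Here $A_S$ is $N^{-|S|}$ times the partial trace of $A$ over the slots in $S$. It is $F'$-measurable, with $0\preceq A_S\preceq I$ and $\operatorname{tr}A_S\le\alpha_NN^{j-|S|}$. By induction, the right side tends to zero.

Both $A$ and $V$ are $F''$-measurable, and conditional expectation is the best predictor in mean square. Hence
$$
\mathbb E\|A^{1/2}u^{\otimes j}\|^2\le\mathbb E\big\|\mathbb E[u^{\otimes j}\mid F'']\big\|^2+o(1)=\mathbb E(u\cdot u')^j+o(1),
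$$
where $u'$ is a conditionally independent copy of $u$ given $F''$.

Let $b=\mathbb E[u\mid F'']$. By (13), $\mathbb E\|b\|^2\le\theta/\varepsilon$. Given $F''$, the variable $u\cdot u'$ has mean $\|b\|^2$ and variance $2b^\top\Sigma_{s+\theta}b+\|\Sigma_{s+\theta}\|_F^2$. Since $\|b\|\le2$, the expectation of this variance vanishes by (13). Finally, $|u\cdot u'|\le4$, so
$$
\limsup_{N\to\infty}\mathbb E\|A^{1/2}u^{\otimes j}\|^2\le4^{j-1}\theta/\varepsilon .
$$
Letting $\theta\downarrow0$ completes the induction. ∎

## Appendix B. The proof of Lemma 5

We work under $\mathbb Q$. Given the independent variables $(n_k,s_k,Y_k)_{k\le K}$, the observer's queries form a deterministic adaptive procedure. So the facts in Section 2 apply to each $P_k$. None of the bounds below depends on $\varepsilon$ or on the functions $\mu_k$. The lemma follows from them by a union bound over the five parts and the $K$ stages.

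**(i)** By (1), $\langle P_kG,f\rangle$ is 1-subgaussian for every fixed unit vector $f$, and so is $\langle G,f\rangle$. Apply this to $f=v_1\otimes\dots\otimes v_p$, with each $v_i$ in a $1/(2p)$-net of the unit sphere. There are at most $e^{CN}$ such tensors, and the operator norm of a $p$-linear form is at most twice its maximum on the net. With probability at least $1-e^{-N}$, every component of $G$ and $P_kG$ therefore has operator norm at most $C\sqrt N$. This implies (i), which we use below to pass from nets to all points.

**(ii)** Take a $\delta$-net of $\{\|m\|\le1,\ \|w\|\le2\}$ of size $\exp(CN\log(1/\delta))$. Apply (1) with $f=(\sqrt N/\delta)\psi(m,w)$, followed by Markov's inequality. With probability at least $1-e^{-N}$, every net point satisfies
$$
\langle P_kG,\psi(m,w)\rangle\le\sqrt N\Big(\frac{\|P_k\psi(m,w)\|^2}{2\delta}+C\delta\log\frac1\delta\Big).
$$
The left side is $C\sqrt N$-Lipschitz in $(m,w)$ by (i), and $\psi$ is $C$-Lipschitz. So the bound extends to all $(m,w)$, with $2\delta$ replaced by $\delta$ in the denominator and a larger $C$.

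Given $F_k$, the remaining term $\langle(I-P_k)G,\psi(m_{k-1},w_k)\rangle$ is centered Gaussian with variance at most $C$. It exceeds $\delta\sqrt N$ with probability at most $e^{-\delta^2N/C}$.

**(iii)** Fix $a,b$ and define $\mathcal T:\mathbb R^{N\times N}\to\mathcal V$ by
$$
\mathcal TZ=\sum_{i,j}Z_{ij}\big(\partial_{ij}\phi(a)-\partial_{ij}\phi(b)\big).
$$
Its operator norm is at most $C$. Put
$$
R=\mathcal T^\top P_kG=\nabla^2H_k(a)-\nabla^2H_k(b),\qquad\Sigma=\mathcal T^\top P_k\mathcal T .
$$
Apply (1) with $f=\mathcal TZ$ and integrate over a standard Gaussian $Z$. This is the method of mixtures (see Abbasi-Yadkori et al., 2011), and it gives
$$
\mathbb E\Big[\det(I+\Sigma)^{-1/2}\exp\big(\tfrac12\langle R,(I+\Sigma)^{-1}R\rangle\big)\Big]=1 .
$$
We have $\Sigma\preceq CI$ and $\log\det(I+\Sigma)\le\operatorname{tr}\Sigma$. Hence $\|R\|_F^2\le C(\operatorname{tr}\Sigma+N^{3/2})$, except with probability $e^{-N^{3/2}}$.

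Both $\|R\|_F$ and $\sqrt{\operatorname{tr}\Sigma}$ are $CN$-Lipschitz in $(a,b)$, the former by (i). A union bound over a $1/N$-net, which has size $e^{CN\log N}$, makes the estimate uniform.

It remains to bound $\operatorname{tr}\Sigma=\sum_f\sum_{i,j}\langle f,\partial_{ij}\phi(a)-\partial_{ij}\phi(b)\rangle^2$, where $f$ runs over an orthonormal basis of the range of $P_k$. The difference of derivatives vanishes in degrees one and two. In degree $p\ge3$, it telescopes into at most $C$ product tensors. Each has the $i$th and $j$th coordinate vectors in two slots, $a-b$ in a third slot $\ell$, and $a$ or $b$ in the others. Summing over $i,j$, each such term contributes at most $C\|f^{(p)}\times_\ell(a-b)\|^2$. Thus $\operatorname{tr}\Sigma\le C(a-b)^\top B(P_k)(a-b)$.

**(iv)** By the Hoffman–Wielandt inequality, the ordered eigenvalue vector $\lambda(W)$ of a GOE matrix is 1-Lipschitz in the Frobenius norm. The Gaussian Poincaré inequality, applied to each eigenvalue, gives $\mathbb E\|\lambda(W)-\bar\lambda\|^2\le2N$. By Gaussian concentration, $\|\lambda(W)-\bar\lambda\|\le N^{3/4}$ except with probability $e^{-N^{3/2}/C}$.

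For fixed $m$, (7) lets us couple $\nabla^2H(m)$ with $\sqrt{\xi''(\|m\|^2)}\,W$ so that their quadratic forms agree on $m^\perp$. In a suitable basis, their difference is a centered Gaussian matrix supported on one row and column, with covariance bounded by $CI$. Its Frobenius norm is at most $N^{3/4}$ except with probability $e^{-N^{3/2}/C}$.

Now $\|\nabla^2H(m)-\Lambda(m)\|_F$ equals the distance between the two ordered eigenvalue vectors. This proves (iv) on a $1/N$-net of the unit ball. By (i), moving $m$ by $1/N$ changes that distance by at most $C\sqrt N$, so the bound holds everywhere.

**(v)** Let $k\ge2$, condition on $F_{k-1}$, and write $a=m_{k-2}$, $b=m_{k-1}$ and $E=\{a,b\}^\perp$. For a polynomial $U$ and $r\in[0,2]$, define
$$
\begin{aligned}
\Phi_r(U)=\sup_{v\in E,\ \|v\|=r}\Big\{&v\cdot\big[\nabla U(b)-\nabla U(a)-\nabla^2U(a)(b-a)\big]\\
&+\tfrac12v^\top\big[\Lambda_k+\nabla^2U(b)-\nabla^2U(a)\big]v\Big\}.
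\end{aligned}
$$
The gradient and Hessian at $a$ have been observed. So $\Lambda_k$ is fixed by the conditioning, and the first two derivatives of $\widetilde H_{k-1}$ vanish at $a$. Thus $\Phi_r(\widetilde H_{k-1})$ is the supremum of the left side of (v) at radius $r$.

Conditionally, $\widetilde H_{k-1}$ has the law of $\langle(I-P_{k-1})G',\phi\rangle$. Adding the independent centered polynomial $\langle P_{k-1}G',\phi\rangle$ turns it into an unconditioned copy $H'$ of $H$. Since $\Phi_r$ is convex, $\mathbb E\Phi_r(\widetilde H_{k-1})\le\mathbb E\Phi_r(H')$.

For $U=H'$, restrict the random vector and matrix in the definition of $\Phi_r$ to $E$. They are uncorrelated, because reflecting $E$ preserves the law of $H'$, negates the vector and fixes the matrix. Being jointly Gaussian, they are independent. By (7), they have the law of the restrictions to $E$ of
$$
\sqrt{g_k}\,\zeta\qquad\text{and}\qquad\sqrt{h_k-\xi''(\|a\|^2)}\;W',
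$$
where $\zeta$ is a standard Gaussian vector and $W'$ is an independent GOE matrix.

Enlarge the supremum from $E$ to $\mathbb R^N$. By rotation invariance, its expectation is now a convex function of the eigenvalues of $\Lambda_k$. By Jensen's inequality, it can only increase if $\Lambda_k$ is replaced with $\sqrt{\xi''(\|a\|^2)}$ times another independent GOE matrix. The two GOE terms then combine, and we obtain
$$
\mathbb E\big[\Phi_r(\widetilde H_{k-1})\mid F_{k-1}\big]\le\mathbb E_{\zeta,W}\sup_{\|v\|=r}\Big\{\sqrt{g_k}\,\zeta\cdot v+\tfrac12\sqrt{h_k}\,v^\top Wv\Big\}.
$$
For $k=1$, the left side of (v) already has the law of the process in braces.

On the sphere of radius $r$, this process has increment variance
$$
g_k\|v-v'\|^2+h_k\big(r^4-(v\cdot v')^2\big)\le(g_k+h_kr^2)\|v-v'\|^2 .
$$
The Sudakov–Fernique inequality compares it with the linear process $\sqrt{g_k+h_kr^2}\,\zeta\cdot v$. Its expected supremum is therefore at most $r\sqrt{N(g_k+h_kr^2)}$.

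At each radius, the supremum of the left side of (v) is a $C$-Lipschitz function of $G'$. It exceeds this bound by $\delta\sqrt N/(2K)$ with probability at most $\exp(-\delta^2N/(CK^2))$. Take a union bound over $r\in\{2i/N:0\le i\le N\}$. By (i), both sides of (v) are $C\sqrt N$-Lipschitz in $v$, so rounding the radius costs only $O(N^{-1/2})$. ∎

## Appendix C. The proof of Proposition 7

Here constants may also depend on $\beta$, and we may assume that $T$ is a positive integer. Write $t^-=\lfloor Nt\rfloor/N$. Let $X'$ solve the Langevin equation with $\nabla H(X'_t)$ replaced by $\nabla H(X'_{t^-})$, keeping the projection at the current point.

At each grid time in $[0,T]$, the point $X'_t$ is the output of a randomized algorithm with at most $N^2T=o(N^3)$ queries. By Theorem 1, there is $c>0$ such that the probability that some grid point of $X'$ has energy at least $(\mathsf{ALG}+\eta/2)\sqrt N$ is at most $(NT+1)e^{-cN}$.

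Let
$$
L=N^{-1/2}\sup_{\|x\|\le1}\big(\|\nabla H(x)\|+\|\nabla^2H(x)\|_{\rm op}\big).
$$
The net argument for Lemma 5(i) shows that each moment of $L$ is bounded uniformly in $N$. On each grid interval, the Burkholder–Davis–Gundy inequality gives
$$
\mathbb E\Big[\sup_t\|X_t-X_{t^-}\|^r\,\Big|\,G\Big]\le C(1+L)^rN^{-r/2},\qquad r\in\{2,6\}. \tag{14}
$$
The difference between the two drifts lies in the range of the diffusion coefficient, and it is bounded given $G$. Girsanov's theorem and (14) with $r=2$ give
$$
\mathcal D\big(\operatorname{Law}(G,X)\,\big\|\,\operatorname{Law}(G,X')\big)\le\frac{\beta^2}4\int_0^T\mathbb E\|\nabla H(X_t)-\nabla H(X_{t^-})\|^2\,dt\le CT .
$$
By (2), the probability that some grid point of $X$ has energy at least $(\mathsf{ALG}+\eta/2)\sqrt N$ is $O(T/N)=o(1)$.

Finally, $|H(X_t)-H(X_{t^-})|\le L\sqrt N\|X_t-X_{t^-}\|$. By (14) with $r=6$ and Markov's inequality, this exceeds $\eta\sqrt N/2$ on one of the $NT$ grid intervals with probability $O(\eta^{-6}T/N^2)=o(1)$. ∎
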